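\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Nl}{N_{\rm loc}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sw}{\mathsf{w}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\title{One short proof of guaranteed spectral bounds for preconditioned symmetric and non-symmetric matrices assembled from local contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.}
This paper simplifies the proofs of the spectral bounds given by Gaynutdinova, Ladeck\'y, Pultarov\'a, Vlas\'ak and Zeman. A real matrix and its symmetric positive definite preconditioner are assumed to be sums of local contributions. Each local preconditioning matrix is symmetric positive semi-definite, and both the symmetric and the skew-symmetric part of the matching local matrix vanish on its kernel. Local eigenvalues then bound every individual eigenvalue of a preconditioned symmetric matrix, and they define a rectangle enclosing the spectrum of a non-symmetric one. We show that both results are special cases of one inequality for orthogonal eigenvectors. Its proof takes a few lines and needs only a nonzero solution of an underdetermined homogeneous linear system.

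\section{Introduction}

We give a single argument for the two eigenvalue estimates on which the paper by Gaynutdinova et al.~\cite{GLPVZ} is built: (a)~lower and upper bounds to each eigenvalue of a preconditioned symmetric matrix \cite[Lemma~2.3]{GLPVZ}, and (b)~bounds to the real and imaginary parts of the eigenvalues of a preconditioned non-symmetric matrix \cite[Lemma~2.6]{GLPVZ}. Both concern matrices assembled from local contributions, a symmetric positive definite preconditioner, and local kernels satisfying condition~\eqref{ker} below.

This line of research goes back to Nielsen et al.~\cite{NTH}, who related the spectrum of a Laplace-preconditioned diffusion operator to the values of its scalar coefficient. For the discretized operator, Gergelits et al.~\cite{G} paired the eigenvalues with local ranges of the coefficient, using perturbation theory and Hall's theorem. Their pairing is stronger than (a) in that setting, and we do not reprove it. The ordered bounds (a) were derived from the Courant--Fischer theorem in~\cite{LPZ,PL}, and a shortened form of that derivation appears in~\cite{GLPVZ}. For (b), the authors of~\cite{GLPVZ} first prove Bendixson's inequalities~\cite{Bendixson}, then transfer them to the preconditioned matrix by means of its square-root symmetrization, and finally estimate two quotients of sums.

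Let us recall that element-by-element bounds to extremal eigenvalues are much older; see e.g.~Fried~\cite{Fried} and Wathen~\cite{Wathen}. Loghin et al.~\cite{LGJ} obtained such bounds for the field of values of non-Hermitian finite element matrices. Their work is the closest predecessor of (b) known to us.

Our observation is that symmetry is needed in (a) only to supply orthogonal eigenvectors. We therefore prove one inequality for $m$ orthogonal eigenvectors of an arbitrary complex matrix. It gives (a) directly. It also gives (b), because for $m=1$ there is no orthogonality to check. This one step replaces the min-max theorem with its successive application to $\lambda_1,\lambda_2,\dots$, the two auxiliary lemmas \cite[Lemmas~2.1 and~2.2]{GLPVZ}, and the separate estimate for skew-symmetric matrices. No matrix square root and no quotient occurs in the proof.

The ingredients are not ours. Forcing a vector to vanish at the indices with the smallest local bounds is the idea of~\cite{LPZ,PL}. The dimension count is the one behind the textbook proof of the min-max theorem. Testing with a complex eigenvector is the classical field of values argument; see~\cite{Hirsch,LGJ}. What we contribute is the formulation in which these merge into a single computation.

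The paper is arranged as follows. Section~\ref{secB} contains the inequality and the complete proofs of (a) and (b), which do not depend on the remarks placed after them. Section~\ref{secG} illustrates the assumptions on a convection-diffusion-reaction problem. We end with a brief summary.

As in~\cite{GLPVZ}, matrices and the vectors they act on are set in sans serif. The conjugate transpose of $\sv$ is $\sv^*$, and kernels are taken in $\mathbb{C}^N$; for real matrices, inclusions between real kernels and between complex kernels are equivalent. Vectors $\su_i$ are called $\sP$-orthonormal if $\su_i^*\sP\su_l=\delta_{il}$. We write s.p.d.~for symmetric positive definite and s.p.s.d.~for symmetric positive semi-definite.

\section{Eigenvalue bounds from local contributions}\label{secB}

Let $\sP_1,\dots,\sP_{\Nl}\in\mathbb{R}^{N\times N}$ be nonzero s.p.s.d.~matrices whose sum $\sP$ is s.p.d. The {\it patch} of an index $j$ is
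\[
S_j=\{k;\ \text{row $j$ of $\sP_k$ is nonzero}\},\qquad j=1,\dots,N.
\]
No patch is empty, since $\sP$ has no zero row. Given real numbers $g_1,\dots,g_{\Nl}$, we form the patch minima $\widetilde\gamma_j=\min_{k\in S_j}g_k$ and sort them into $\gamma_1\le\dots\le\gamma_N$.

\begin{lem}\label{key}
Let $\sM=\sum_k\sM_k$, where the matrices $\sM_k\in\mathbb{C}^{N\times N}$ satisfy
\[
\re(\sv^*\sM_k\sv)\ge g_k\,\sv^*\sP_k\sv\qquad\text{for all }\sv\in\mathbb{C}^N.
\]
If $\su_1,\dots,\su_m$ are $\sP$-orthonormal and $\sM\su_i=\lambda_i\sP\su_i$, then $\max_{i\le m}\re\lambda_i\ge\gamma_m$.
\end{lem}

\begin{proof}
The set $J=\{j;\ \widetilde\gamma_j<\gamma_m\}$ has fewer than $m$ elements. Hence some combination $\sv=\sum_{i=1}^m z_i\su_i$ with $\sum_i|z_i|^2=1$ has $\sv_j=0$ for all $j\in J$. If $g_k<\gamma_m$, then all nonzero rows, and thus all nonzero columns, of $\sP_k$ have their indices in $J$, so that $\sP_k\sv=0$. Therefore
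\[
\max_i\re\lambda_i\ \ge\ \sum_i|z_i|^2\re\lambda_i
\ =\ \re(\sv^*\sM\sv)
\ \ge\ \sum_k g_k\,\sv^*\sP_k\sv
\ \ge\ \gamma_m\,\sv^*\sP\sv\ =\ \gamma_m. \qedhere
\]
\end{proof}

It remains to insert the data of~\cite{GLPVZ}. Let $\sA=\sum_k\sA_k$ and $\sB=\sum_k\sB_k$, where the $\sA_k$ are real symmetric, the $\sB_k$ are real skew-symmetric, and, as in \cite[Section~2.2]{GLPVZ},
\begin{equation}\label{ker}
\Ker\sP_k\subseteq\Ker\sA_k,\qquad \Ker\sP_k\subseteq\Ker\sB_k,\qquad k=1,\dots,\Nl.
\end{equation}
(A term with $\sP_k=0$ would have $\sA_k=\sB_k=0$ and belong to no patch, so nothing was lost by excluding it.) Consider the local eigenvalue problems on $(\Ker\sP_k)^\perp$. We denote by $\theta_k^{\min}$ and $\theta_k^{\max}$ the extreme eigenvalues of $\sA_k\sw=\lambda\sP_k\sw$, and by $\eta_k$ the largest imaginary part of an eigenvalue of $\sB_k\sw=\lambda\sP_k\sw$.

The only result we quote is the spectral theorem: if $\sH$ is Hermitian and $\sQ$ is Hermitian positive definite, then $\sH\sw=\lambda\sQ\sw$ has real eigenvalues and a $\sQ$-orthonormal basis of eigenvectors. It yields the usual Rayleigh bounds
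\begin{equation}\label{loc}
\theta_k^{\min}\,\sv^*\sP_k\sv\le\sv^*\sA_k\sv\le\theta_k^{\max}\,\sv^*\sP_k\sv,
\qquad
|\sv^*\sB_k\sv|\le\eta_k\,\sv^*\sP_k\sv,\qquad \sv\in\mathbb{C}^N.
\end{equation}
Indeed, by~\eqref{ker} the component of $\sv$ in $\Ker\sP_k$ affects none of these forms. We expand the other component in the local eigenbasis for $\sH=\sA_k$ or $\sH=-\ii\sB_k$, with $\sQ=\sP_k$. In the second case the eigenvalues lie in $[-\eta_k,\eta_k]$, because those of the real pair $\sB_k,\sP_k$ are closed under conjugation.

\subsection{Symmetric matrices}

For $j=1,\dots,N$ we put
\[
(\widetilde\gamma_{\min})_j=\min_{k\in S_j}\theta_k^{\min},\qquad
(\widetilde\gamma_{\max})_j=\max_{k\in S_j}\theta_k^{\max},
\]
and we denote by $\gamma_{\min}$ and $\gamma_{\max}$ the non-decreasing rearrangements of these two vectors.

\begin{thm}\label{sym}
Let $\Ker\sP_k\subseteq\Ker\sA_k$ for all $k$. Then the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $\sP^{-1}\sA$ satisfy
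\[
(\gamma_{\min})_j\le\lambda_j\le(\gamma_{\max})_j,\qquad j=1,\dots,N.
\]
If, in addition, each $\sA_k$ is s.p.s.d.~and $\Ker\sA_k=\Ker\sP_k$, then the lower bounds are positive.
\end{thm}

\begin{proof}
Let $\su_1,\dots,\su_N$ be corresponding $\sP$-orthonormal eigenvectors. The lower bound is Lemma~\ref{key} for $\sM_k=\sA_k$, $g_k=\theta_k^{\min}$ and $\su_1,\dots,\su_j$. The upper bound is Lemma~\ref{key} for $\sM_k=-\sA_k$, $g_k=-\theta_k^{\max}$ and $\su_j,\dots,\su_N$, where $\gamma_{N-j+1}=-(\gamma_{\max})_j$. Under the additional assumption, $\sA_k$ is positive definite on $(\Ker\sP_k)^\perp$, so $\theta_k^{\min}>0$.
\end{proof}

With the additional assumption, Theorem~\ref{sym} is \cite[Lemma~2.3]{GLPVZ}.

\begin{remark}{\rm
Lemma~\ref{key} uses the definiteness of $\sP$ only to ensure nonempty patches. Let $\sP$ have no zero row and a kernel of dimension $d$, as happens for periodic or Neumann problems. Then $\Ker\sP=\bigcap_k\Ker\sP_k\subseteq\Ker\sA$. The same proof, with $\su_j,\dots,\su_{N-d}$ for the upper bound, shows that the $N-d$ eigenvalues on $(\Ker\sP)^\perp$ satisfy $(\gamma_{\min})_j\le\lambda_j\le(\gamma_{\max})_{j+d}$. For $d=1$ these are the bounds found in~\cite{LPZ}.
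}\end{remark}

\subsection{Matrices with a skew-symmetric part}

In the notation of~\cite{GLPVZ}, let $\alpha_{\min}=\widetilde\gamma_{\min}$, $\alpha_{\max}=\widetilde\gamma_{\max}$, and $(\beta_{\max})_j=\max_{k\in S_j}\eta_k$. The next statement is \cite[Lemma~2.6]{GLPVZ}.

\begin{thm}\label{nonsym}
Let~\eqref{ker} hold. Then every eigenvalue $\mu+\ii\xi$ of $\sP^{-1}(\sA+\sB)$, $\mu,\xi\in\mathbb{R}$, satisfies
\[
\min_j(\alpha_{\min})_j\le\mu\le\max_j(\alpha_{\max})_j,\qquad
|\xi|\le\max_j(\beta_{\max})_j.
\]
\end{thm}

\begin{proof}
Take one $\sP$-normalized eigenvector and apply Lemma~\ref{key} with $m=1$ to $\sM_k=\omega(\sA_k+\sB_k)$ for $\omega=1,-1,\pm\ii$. Since $\sv^*\sA_k\sv$ is real and $\sv^*\sB_k\sv$ is purely imaginary, \eqref{loc} allows the choices $g_k=\theta_k^{\min},\,-\theta_k^{\max},\,-\eta_k$, respectively. The inequalities $\re(\omega(\mu+\ii\xi))\ge\gamma_1$ are the stated bounds.
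\end{proof}

\begin{remark}\label{counter}{\rm
Orthogonality in Lemma~\ref{key} cannot be weakened to linear independence. Let
\[
\sP_1=\sA_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad \sB_1=0,\quad
\sP_2=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad \sA_2=2\sP_2,\quad
\sB_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Then $\gamma_{\min}=(1,2)$, while $\sP^{-1}(\sA+\sB)$ has the eigenvalues $(7\pm\ii\sqrt7)/4$. Both real parts are smaller than $(\gamma_{\min})_2$.
}\end{remark}

\begin{remark}\label{fan}{\rm
Averaged bounds do survive. Let $\mu_1\le\dots\le\mu_N$ be the real parts of the eigenvalues of a matrix $\sC$, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $(\sC+\sC^*)/2$. A theorem of Fan~\cite{Fan} states that $\sum_{i\le j}\mu_i\ge\sum_{i\le j}\lambda_i$ and $\sum_{i\ge j}\mu_i\le\sum_{i\ge j}\lambda_i$ for all $j$. Taking $\sC=\sP^{-1/2}(\sA+\sB)\sP^{-1/2}$ and using Theorem~\ref{sym}, we see that under~\eqref{ker} the ordered real parts of the eigenvalues of $\sP^{-1}(\sA+\sB)$ satisfy
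\[
\frac1j\sum_{i=1}^{j}(\gamma_{\min})_i\le\mu_j\le\frac1{N-j+1}\sum_{i=j}^{N}(\gamma_{\max})_i,\qquad j=1,\dots,N.
\]
}\end{remark}

\section{Galerkin method for a convection-diffusion-reaction problem}\label{secG}

Algorithms~1 and~2 of~\cite{GLPVZ} evaluate the bounds of Theorems~\ref{sym} and~\ref{nonsym} by solving local eigenvalue problems on edges and on elements, respectively. The proofs of the bounds use the local numbers only through~\eqref{loc}, so any numbers satisfying~\eqref{loc} can serve instead. We illustrate this by a standard estimate.

Consider $-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu=f$ on a polygon $\Omega$, with $u=0$ on $\partial\Omega$. The real coefficients $a=a^T$ and $c$ are bounded, $b\in W^{1,\infty}(\Omega)^2$, and $\nabla\cdot b=0$. We use conforming finite elements $\tau_k$ with a real basis $\varphi_j$, and we precondition with a constant s.p.d.~tensor $a_{\rm p}$ and a constant $c_{\rm p}>0$. For $w=\sum_j\sv_j\varphi_j$, the local matrices are given by
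\begin{gather*}
\sv^*\sA_k\sv=\int_{\tau_k}a\nabla w\cdot\nabla\overline w+c|w|^2\,\dd x,\qquad
\sv^*\sB_k\sv=\ii\,\operatorname{Im}\int_{\tau_k}(b\cdot\nabla w)\overline w\,\dd x,\\
\sv^*\sP_k\sv=\int_{\tau_k}a_{\rm p}\nabla w\cdot\nabla\overline w+c_{\rm p}|w|^2\,\dd x.
\end{gather*}
The Cauchy--Schwarz inequality and $2st\le s^2+t^2$ give
\[
|(b\cdot\nabla w)\overline w|\le\Bigl(\frac{b^Ta_{\rm p}^{-1}b}{4c_{\rm p}}\Bigr)^{1/2}\bigl(a_{\rm p}\nabla w\cdot\nabla\overline w+c_{\rm p}|w|^2\bigr).
\]
Thus~\eqref{loc} holds whenever, almost everywhere in $\tau_k$, the interval $[\theta_k^{\min},\theta_k^{\max}]$ contains $c/c_{\rm p}$ and the eigenvalues of $a_{\rm p}^{-1}a$, and $\eta_k\ge(b^Ta_{\rm p}^{-1}b/(4c_{\rm p}))^{1/2}$. Taking the extreme values over $\Omega$, we obtain a rectangle that contains the preconditioned spectrum for every mesh and polynomial degree.

\section{Conclusion}

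Both spectral estimates of~\cite{GLPVZ} follow, with no additional assumptions, from Lemma~\ref{key}. A symmetric matrix has a full set of $\sP$-orthogonal eigenvectors, which gives bounds to each eigenvalue. For a general matrix we can rely on only one eigenvector at a time, which gives the enclosing rectangle.

The authors of~\cite{GLPVZ} ask for a finer localization in the non-symmetric case. Remark~\ref{counter} shows that the ordered bounds do not carry over to the real parts, and Remark~\ref{fan} shows that their averages do. A complex analogue of the pairing in~\cite{G} is not provided here.

\end{document}
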